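# Saturated Synthetic Design: Simultaneous Experiments with Synthetic Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic design chooses a treatment assignment together with nonnegative weights that balance the two arms. We ask how many such experiments can share the same units, and at what cost in precision. Let $d$ be the dimension of the space of balanced contrasts, so that $d=N-r-1$ for $N$ units and $r$ generic factors. The answer to the first question is $d$, and precision does not collapse at this capacity. For arbitrary factor loadings, $d$ experiments can be run at once with exact balance, no mutual contamination, nonnegative weights, and effective sample size $\Omega(d/\log d)$ each. On some panels even one experiment cannot exceed $d+1$. With signed weights we remove the logarithm, and compute in randomized polynomial time $d$ assignments whose total variance is within an absolute constant of the optimum on every panel. General rounding results for optimal design lose a factor $d$ here.

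## 1 Introduction

Experiments on states or regional markets have few units, and those units differ systematically. Synthetic design uses pre-treatment data to choose both the treated group and the weights with which the two arms are averaged (Doudchenko et al. 2021; Abadie and Zhao 2021). Lu, Li, Ying and Blanchet (2022) showed that the optimal assignment maximizes a quadratic form over sign vectors. It is a first $\ell_1$-principal component, and its optimality condition makes the weights nonnegative.

Their global guarantee concerns panels with a single balanced contrast. A panel with few factors has many, and one experiment uses only one of them. This suggests looking for further components: *how many synthetic experiments can run simultaneously on one panel, and how precise can each of them be?*

Splitting the units among $m$ experiments divides the sample size by $m$. We instead let every unit take part in every experiment, so each set of weights must also balance the other $m-1$ assignments. If the balanced contrasts have dimension $d$, a count of the remaining degrees of freedom guarantees effective sample size $d-m+1$. At $m=d$ this is one observation. We show that nearly all of this loss can be avoided, with no assumption on the loadings.

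**Paper organization.** Section 2 formulates the problem and reduces it to determinant maximization. Section 3 gives the algorithms and their guarantees. Section 4 states what remains open. The proofs are in the Appendix.

### 1.1 Related Work

**Synthetic Design.** The three papers above treat one binary intervention. Agarwal, Agarwal and Vijaykumar (2023) study combinations of interventions in a latent factor model by regression. Branson, Dasgupta and Rubin (2016) balance factorial experiments approximately by rerandomization. Yu and Ding (2023) construct balancing weights for a given factorial assignment. We know of no earlier bound on how many exactly balanced experiments with nonnegative weights a panel supports.

**Optimal Design.** Our problem selects vectors from the $2^N$ projected sign vectors. When exactly $d$ vectors are selected from a general family in dimension $d$, the best guarantees we know lose a factor $d$ in total variance (Nikolov, Singh and Tantipongpipat 2022) and $d^2$ in worst-direction variance (Lau, Wang and Zhou 2024). For projected sign vectors we replace both factors by constants.

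**Sign Matrices.** Without covariates, saturated designs come from Hadamard matrices (Plackett and Burman 1946). Dong and Rudelson (2024) constructed square sign matrices of every order with bounded condition number, and Alexeev, Jasper and Mixon (2025) brought it to $1+o(1)$. These results concern the whole space. They do not provide $d$ columns that stay well conditioned after projection to a prescribed $d$-dimensional subspace, which Theorem 3 does.

Several of our tools are classical. Maximizing a determinant to obtain a biorthogonal system is Auerbach's argument. Random bordering of Hadamard matrices was developed by Brent, Osborn and Smith (2016), following Brown–Spencer and Best. Our bordering step must work without orthogonality and without adding a unit. We also use Lewis weights (Lewis 1978), the barrier method of Batson, Spielman and Srivastava (2012), and a variant of Kashin representations (Lyubarskii and Vershynin 2010).

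### 1.2 Main Contributions

- A panel supports exactly $d$ simultaneous synthetic experiments, and a determinant version of the problem of Lu et al. produces them (Theorem 1).
- With nonnegative weights, we reduce the loss factor $d/(d-m+1)$ to the order of its logarithm, for every experiment and all loadings (Theorem 2).
- With signed weights, every correlation matrix can be rounded to exactly $d$ assignments with constant loss in all balanced directions at once (Theorem 3). This gives the minimax rate and a constant-factor approximation on every panel.

## 2 Mathematical Formulations

**Problem setup.** We observe $N$ units for $T$ periods and then apply $m$ binary treatments, recorded in $D\in\{\pm1\}^{N\times m}$. Effects are homogeneous and additive:
$$Y_{i,T+1}=\delta_{T+1}+\theta_{T+1}^\top\mu_i+\sum_{j=1}^m\frac{D_{ij}+1}{2}\,\tau_j+e_{i,T+1}.$$
The errors are independent, with mean zero and variance $\sigma$.

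Let $X\in\mathbb R^{N\times r}$ contain the quantities to be balanced. Until Corollary 2, its rows are the loadings $\mu_i$. Put
$$V=\{u\in\mathbb R^N:\mathbb 1^\top u=0,\ X^\top u=0\},\qquad d=\dim V,$$
and let $P$ be the orthogonal projection onto $V$. We write $D_j$ for a column, $D_{i\cdot}$ for a row, and $|\cdot|$ for the Euclidean norm. We set $\operatorname{sgn}(0)=1$.

### 2.1 Simultaneous Synthetic Design

The estimator $\hat\tau=2W^\top Y_{\cdot,T+1}$ is unbiased for all $\delta,\theta,\tau$ if and only if
$$W_1,\dots,W_m\in V,\qquad W^\top D=I_m. \tag{1}$$
We call such a pair $(D,W)$ a *linear design*. With $w_{ij}=2D_{ij}W_{ij}$,
$$\hat\tau_j=\sum_{i:D_{ij}=1}w_{ij}Y_{i,T+1}-\sum_{i:D_{ij}=-1}w_{ij}Y_{i,T+1},$$
and (1) makes the weights in each arm sum to one. The total negative weight in experiment $j$ is $\|W_j\|_1-1$. The design is *synthetic* if all $w_{ij}\ge0$.

We have $\operatorname{Cov}(\hat\tau)=4\sigma W^\top W$. Hence $\operatorname{Var}(\hat\tau_j)=4\sigma/n_j$, where
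$$n_j=|W_j|^{-2}$$
is the *effective sample size*.

Since $W_j^\top D_j=1$, Cauchy–Schwarz bounds $n_j$ by the size of the support of $W_j$. If the columns of $X$ are indicators of $r$ distinct units, then $V$ is supported on $d+1$ units. On this panel
$$n_j\le d+1\quad\text{for every linear design, even when }m=1. \tag{2}$$

Define $F(D)=\det(D^\top PD)$, with $F=1$ for the empty matrix. When $F(D)>0$, the least squares weights $W(D)=PD(D^\top PD)^{-1}$ satisfy (1).

**Theorem 1 (Capacity and Determinant Maximization).** *No linear design has $m>d$. For $1\le m\le d$, every solution of*
$$\max_{D\in\{\pm1\}^{N\times m}}\det(D^\top PD) \tag{3}$$
*gives a synthetic design $(D,W(D))$. This design minimizes $\det\operatorname{Cov}(\hat\tau)$ among all linear designs.*

**Remark 1.** Take $X=Y$, the pre-treatment panel. Then $P$ is the limit of $\alpha(YY^\top+\alpha I+\lambda\mathbb 1\mathbb 1^\top)^{-1}$ as $\alpha\downarrow0$. So (3) with $m=1$ is the exact-balance limit of the problem of Lu et al. For $m=d$, the weight vectors form an Auerbach basis of $(V,\|\cdot\|_1)$.

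**Remark 2.** Four units with loadings $0,1,2,3$ support two experiments. Take $W_1=(1,-1,-1,1)/4$, $W_2=(-1,3,-3,1)/8$ and $D=\operatorname{sgn}W$.

## 3 Algorithm description

### 3.1 Power Steps and Bordering

Let $W=W(D)$. A *column step* replaces $D_j$ by $\operatorname{sgn}W_j$. For $m=1$ this is the generalized power method. A *row step* replaces $D_{i\cdot}$ by whichever of $\pm\operatorname{sgn}W_{i\cdot}$ gives the larger $F$.

These steps control signs. To control variance we add a *bordering* step. If the contrast available for a new experiment is concentrated on few units, we first reassign those units in existing experiments that depend little on them. We then choose the new assignment.

> **Algorithm 1: Saturated Synthetic Design**
>
> **Require:** $P$, a number $m\le d$, and a tolerance $\eta\in[0,1]$.
>
> *Stabilize*$(D)$: while a column or row of $W(D)$ has $\ell_1$ norm above $1+\eta$, apply the corresponding step.
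>
> *Border*$(D)$: take a vertex $u$ of $\{u\in V:D^\top u=0,\ \|u\|_\infty\le1\}$. For each $t\le N$, form the candidates of Lemma 2, with $A$ indexing the $t$ entries of $u$ of largest modulus. Return the candidate with the largest $F$.
>
> 1. Start from the empty matrix. Repeat $m$ times: append $\operatorname{sgn}u$ for a nonzero $u\in V$ orthogonal to the present columns.
> 2. Set $D\leftarrow$ *Stabilize*$(D)$.
> 3. For each $j$, delete column $j$ and compute $D'=$ *Border*(*Stabilize*$(D_{-j})$). If some $D'$ has $F(D')\ge2F(D)$, set $D\leftarrow D'$ and return to step 2.
> 4. Output $(D,W(D))$.

**Signed Variant.** When negative weights are allowed, we build $D$ from a bounded number of blocks. The first block is biased toward the solution of a semidefinite relaxation. Random blocks then fill all but a small fraction of the dimensions. The last block is fitted to the remaining subspace by convex optimization and rounded. Appendix D gives the construction.

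### 3.2 Global Guarantee

**Theorem 2 (Nonnegative Weights).** *Let $1\le m\le d$, $k=d-m+1$, and*
$$\Gamma=\max\Big\{k,\ \frac{d}{210\ln(ed/k)}\Big\}.$$

*(a) Every solution of (3) has $n_j\ge\Gamma$ for all $j$. Moreover, $\sum_{i\in A}|W_{ij}|\le\sqrt{208\,t/d}$ for every $j$ and every set $A$ of $t$ units.*

*(b) For rational $X$ and $\eta>0$, Algorithm 1 runs in deterministic time polynomial in the input size and $1/\eta$. It returns a linear design in which each experiment has $n_j\ge\Gamma/2$ and total negative weight at most $\eta$. For $\eta=0$ it stops after finitely many steps and returns a synthetic design with $n_j\ge\Gamma/2$.*

The second bound in (a) has no logarithm: it takes $\Omega(d)$ units to carry half the weight of any experiment.

Below, $c,C>0$ denote absolute constants. A correlation matrix is a positive semidefinite matrix with unit diagonal.

**Theorem 3 (Signed Weights).** *For every $d$-dimensional subspace $V\subseteq\mathbb R^N$ and every $N\times N$ correlation matrix $R$, there is $D\in\{\pm1\}^{N\times d}$ with*
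$$|D^\top u|^2\ge c\,d\;u^\top Ru\qquad\text{for all }u\in V.$$
*It can be found in randomized polynomial time, counting real arithmetic operations.*

**Corollary 1.** *(a) For every $m\le d$ there is a linear design with $\operatorname{Cov}(\hat\tau)\preceq(C\sigma/d)I$. By (2), the minimax variance over panels is therefore of order $\sigma/d$ for all $1\le m\le d$.*

*(b) For $m=d$, one can find in randomized polynomial time a linear design whose total variance is at most $C$ times the minimum over all linear designs on the same panel. The same holds for the largest eigenvalue of $\operatorname{Cov}(\hat\tau)$.*

Because these results hold for every $V$, they also apply to estimated loadings. Write the pre-treatment panel as $Y=\mathbb 1\delta^\top+\mu\Theta+\mathcal E$, with $\Theta\in\mathbb R^{r\times T}$.

**Corollary 2.** *Let $X$ consist of the top $r$ left singular vectors of the column-centered $Y$, so that $d\ge N-r-1$. Suppose that, conditionally on the pre-treatment periods, $\theta_{T+1}$ is independent of the new errors and $\mathbb E\,\theta_{T+1}\theta_{T+1}^\top\preceq\kappa\,\Theta\Theta^\top/T$. Then every linear design for this $X$, chosen from the pre-treatment data, satisfies conditionally*
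$$\mathbb E(\hat\tau_j-\tau_j)^2\le\frac4{n_j}\Big(\sigma+\frac{4\kappa\|\mathcal E\|^2}{T}\Big).$$

For Gaussian errors, $\|\mathcal E\|^2=O(\sigma(N+T))$ with high probability. Estimating the loadings thus costs a constant factor when $T\ge N$ and $\kappa$ is bounded.

## 4 Conclusion

A panel supports as many simultaneous synthetic experiments as it has independent balanced contrasts. With signed weights, running all of them has the same minimax rate as running one. With nonnegative weights the same holds up to a factor $\log d$.

We have not determined whether this logarithm is necessary, or whether exact nonnegativity at these rates can be reached in polynomial time. The constant in Theorem 3 is far from practical, and we report no numerical experiments.

# Appendix

## A Organization of the Appendix

- Appendix B analyzes the row and column steps and proves Theorem 1.
- Appendix C proves the bordering inequality and Theorem 2.
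- Appendix D proves Theorem 3 and Corollary 1.
- Appendix E treats estimated loadings.

## B Reduction to Determinant Maximization

If the columns of $W$ lie in $V$ and $D'$ has the same shape, Cauchy–Binet and Cauchy–Schwarz give
$$\det(W^\top D')^2=\det(W^\top PD')^2\le\det(W^\top W)\,F(D'). \tag{4}$$
For $W=W(D)$ we have $W^\top W=(D^\top PD)^{-1}$. Therefore
$$F(D')\ge\det(W^\top D')^2F(D),\qquad n_j=F(D)/F(D_{-j}), \tag{5}$$
the second identity by Cramer's rule.

**Lemma 1.** *A column step multiplies $F$ by at least $\|W_j\|_1^2$. A row step multiplies it by at least $\|W_{i\cdot}\|_1^2$.*

*Proof.* After a column step, $W^\top D'$ differs from $I$ only in column $j$, so its determinant is $\|W_j\|_1$. If row $i$ is replaced by $y$, then $W^\top D'$ is a rank-one update of $I$ with determinant
$$1-\langle W_{i\cdot},D_{i\cdot}\rangle+\langle W_{i\cdot},y\rangle.$$
For one of $y=\pm\operatorname{sgn}W_{i\cdot}$ its modulus is at least $\|W_{i\cdot}\|_1$. Apply (5). ∎

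*Proof of Theorem 1.* Condition (1) makes the $W_j$ linearly independent in $V$, so $m\le d$.

For $m\le d$ the maximum in (3) is positive, because sign vectors span $\mathbb R^N$. By Lemma 1, at a maximizer all rows and columns of $W$ have $\ell_1$ norm at most one. Since $W_j^\top D_j=1$, every $D_{ij}W_{ij}$ is nonnegative.

Finally, (4) gives $\det(W'^\top W')\ge1/F(D')\ge1/F(D)$ for every linear design $(D',W')$. ∎

## C Optimization Theory

### C.1 The Bordering Step

**Lemma 2 (Bordering).** *Let $D\in\{\pm1\}^{N\times(m-1)}$, $W\in\mathbb R^{N\times(m-1)}$ and $u\in\mathbb R^N$ satisfy $W^\top D=I$, $u^\top D=0$, and $\|W_{i\cdot}\|_1\le2$ for all $i$. Let $A$ be a set of $t\ge1$ units and $a=\sum_{i\in A}|u_i|$. In polynomial time one can list candidates $D'\in\{\pm1\}^{N\times m}$, including $[D,\operatorname{sgn}u]$, one of which satisfies*
$$\det([W,u]^\top D')^2\ge\frac{m\,a^2}{104\,t}.$$

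*Proof.* Put $\gamma_l=\sum_{i\in A}|W_{il}|$, so that $\sum_l\gamma_l\le2t$. Let $n=\lfloor(m-1)/(8t)\rfloor$, and let $S$ index the $n$ smallest $\gamma_l$. Then $\sum_{l\in S}\gamma_l\le1/4$.

Let $s$ equal $\operatorname{sgn}u$ on $A$ and zero elsewhere. Let $\bar D$ be $D$ with the entries in $A\times S$ set to zero. For $\varepsilon\in\{\pm1\}^S$, extended by zero, $D(\varepsilon)=\bar D+s\varepsilon^\top$ is a sign matrix. Define $f(\varepsilon)\in\mathbb R^N$ by
$$\langle f(\varepsilon),y\rangle=\det\big([W,u]^\top[D(\varepsilon),y]\big).$$
The candidate $[D(\varepsilon),\operatorname{sgn}f(\varepsilon)]$ has determinant $\|f(\varepsilon)\|_1$.

Expand by columns. Terms containing $s$ twice vanish, so $f(\varepsilon)=f_0+\sum_{l\in S}\varepsilon_lf_l$. Here $\langle f_l,y\rangle$ is the determinant obtained from $[\bar D,y]$ by replacing column $l$ with $s$. Take $y=\bar D_l\in[-1,1]^N$ and swap two columns. This gives, for every $l\in S$,
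$$\|f_l\|_1\ge|\Delta|,\qquad \Delta=\det\big([W,u]^\top[\bar D,s]\big).$$

In the matrix defining $\Delta$, each column $l\notin S$ with $l<m$ is the $l$th coordinate vector. Hence
$$\Delta=\det\begin{pmatrix}I-K&q\\-b^\top&a\end{pmatrix}=\det(I-K)\,\big(a+b^\top(I-K)^{-1}q\big),$$
where, for $h,l\in S$,
$$K_{hl}=\sum_{i\in A}W_{ih}D_{il},\qquad q_h=W_h^\top s,\qquad b_l=\sum_{i\in A}u_iD_{il}.$$
We have $|K_{hl}|\le\gamma_h$, $|q_h|\le\gamma_h$ and $|b_l|\le a$. Thus $\|K\|_{1\to1}\le1/4$ and $\|q\|_1\le1/4$, which gives $|b^\top(I-K)^{-1}q|\le a/3$. Also $|\operatorname{tr}K^p|\le(\sum_S\gamma_h)^p\le4^{-p}$, so
$$\det(I-K)=\exp\Big(-\sum_{p\ge1}\operatorname{tr}K^p/p\Big)\ge3/4.$$
Therefore $\Delta\ge a/2$.

Let $\varepsilon$ range over a four-wise independent family of unbiased signs of polynomial size. Any $\xi=x_0+\sum\varepsilon_lx_l$ has $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. Hölder's inequality then gives $\mathbb E|\xi|\ge(\mathbb E\xi^2/3)^{1/2}$. Apply this in each coordinate, followed by Minkowski's inequality:
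$$\mathbb E\|f(\varepsilon)\|_1\ge\frac1{\sqrt3}\sum_i\Big(\sum_{l\in S}f_l(i)^2\Big)^{1/2}\ge\frac1{\sqrt3}\Big(\sum_{l\in S}\|f_l\|_1^2\Big)^{1/2}\ge a\sqrt{\frac n{12}}.$$
The candidate $[D,\operatorname{sgn}u]$ has determinant $\|u\|_1\ge a$. So the best squared determinant is at least
$$a^2\max\{1,n/12\}\ge a^2(n+1)/13.$$
Since $8t(n+1)\ge m$, the claim follows. ∎

**Lemma 3.** *Suppose $D$ has $m-1$ columns, $F(D)>0$, and the rows of $W=W(D)$ have $\ell_1$ norm at most $2$. Then Border$(D)$ multiplies $F$ by at least $\Gamma$.*

*Proof.* The space $\{u\in V:D^\top u=0\}$ has dimension $k$. The chosen vertex therefore has at least $k$ coordinates of maximal modulus. Rescale it so that $|u|=1$, and let $u_1^*\ge u_2^*\ge\cdots$ be the moduli of its entries.

The vector $u$ is orthogonal to the columns of $W$, so the Gram determinant of $[W,u]$ is $1/F(D)$. Let $\rho$ be the factor by which $F$ is multiplied. Inequality (4) and Lemma 2, with $a\ge tu_t^*$, give
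$$\|u\|_1^2\le\rho,\qquad (u_t^*)^2\le\frac{104\rho}{mt}\quad(1\le t\le N).$$

Since $\|u\|_1\ge ku_1^*$ and $1\le u_1^*\|u\|_1$, we have $\rho\ge k$. If $k>m$, then $k>d/2$ and we are done.

Otherwise $m>d/2$. Split $\sum_t(u_t^*)^2$ at $k$ and at $m$, and use $u_t^*\le\|u\|_1/m$ for $t>m$:
$$1\le k(u_k^*)^2+\sum_{k<t\le m}(u_t^*)^2+\frac{\|u\|_1^2}{m}\le\frac\rho m\Big(105+104\ln\frac mk\Big).$$
Thus $\rho\ge d/(210\ln(ed/k))$. ∎

### C.2 Proof of Theorem 2

(a) Let $F_m$ be the value of (3). By Lemma 1, a maximizer with $m-1$ columns meets the hypothesis of Lemma 3. Hence $F_m\ge\Gamma F_{m-1}$. For a maximizer with $m$ columns, (5) now gives
$$n_j=F_m/F(D_{-j})\ge F_m/F_{m-1}\ge\Gamma.$$

Next apply Lemma 2 to $D_{-j}$, $W_{-j}$ and $u=W_j$. By (5) and maximality, every candidate has determinant of modulus at most one. So $(\sum_A|W_{ij}|)^2\le104t/m$, which suffices if $m\ge d/2$. If $m<d/2$, use Cauchy–Schwarz and $n_j\ge k>d/2$.

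(b) Each column appended in step 1 multiplies $F$ by at least $\|u\|_1^2/|u|^2\ge1$. Hadamard's inequality gives $F\le N^m$, so step 3 succeeds at most $m\log_2N$ times.

Deleting a column divides $F$ by $n_j\le N$. Every call to *Stabilize* therefore starts with $F\ge1/N$. By Lemma 1 it makes $O(m\log N/\eta)$ steps. All computations are rational linear algebra or linear programming on $P$ and sign matrices. For $\eta=0$, termination follows because $F$ strictly increases on a finite set.

At termination, $\|W_j\|_1\le1+\eta$. Lemma 3 and the failure of step 3 give $2F(D)>\Gamma F(D_{-j})$ for every $j$. By (5), $n_j>\Gamma/2$. ∎

## D Rounding with Signed Weights

### D.1 Preliminaries

Discard the units on which $V$ vanishes; their assignments are arbitrary. Let $U$ be an orthonormal basis matrix of $V$, with rows $a_i^\top$.

Lewis's theorem gives weights $\ell_i\in(0,1]$ with sum $d$ such that
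$$a_i^\top\Big(\sum_ha_ha_h^\top/\ell_h\Big)^{-1}a_i=\ell_i^2.$$
They can be approximated within any constant factor in polynomial time (Cohen and Peng 2015). Choose $\pi_i\in[2\ell_i,4\ell_i]$, and put $Q=\sum_i a_ia_i^\top/\pi_i$ and $v_i=Q^{-1/2}a_i/\pi_i$. Then
$$\sum_i\pi_iv_iv_i^\top=I_d,\qquad|v_i|\le1,\qquad\pi_i\le4,\qquad\sum_i\pi_i\le4d. \tag{6}$$

Define $Zy=\sum_i\pi_iy_iv_i$. Since $V$ is the range of $Z^\top$, Theorem 3 asks that $M=ZD$ satisfy
$$MM^\top\succeq c\,d\,ZRZ^\top. \tag{7}$$

By (6), $|Zy|^2\le\sum_i\pi_iy_i^2$. Thus $\|Z\|\le2$, and $|Zy|^2\le4d$ on $[-1,1]^N$. For a scalar function $\phi$, write $\phi[x]=(\phi(\langle v_i,x\rangle))_i$. If $\phi$ is 1-Lipschitz, the same inequality shows that $x\mapsto Z\phi[x]$ is 1-Lipschitz.

To *round* a point of the cube is to replace its entries by independent signs with the same means. By Hoeffding's lemma, the rounding error $\xi$ satisfies $\mathbb Ee^{\langle x,Z\xi\rangle}\le e^{2|x|^2}$. We call a random vector $\zeta$ *subgaussian* if $\mathbb Ee^{\langle x,\zeta\rangle}\le e^{3|x|^2}$ for all $x$.

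We use four standard facts (Ledoux and Talagrand 1991; Vershynin 2018).

- **(F1)** An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2L^2/2}$.
- **(F2)** If $f$ is $L$-Lipschitz on $SO(k)$ in Frobenius norm, then under Haar measure $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-ckt^2/L^2}$.
- **(F3)** If a random $p\times q$ matrix $G$ has $\mathbb P(|x^\top Ga|>t)\le2e^{-t^2/L^2}$ for all unit $x,a$ and all $t>0$, then $\|G\|\le CL\sqrt{p+q}$ with probability at least $1-2e^{-p-q}$.
- **(F4)** For independent integrable $\zeta_j$, independent uniform signs $\varepsilon_j$, and a bounded set $\mathcal K$,
$$\mathbb E\sup_{x\in\mathcal K}\Big|\sum_j\big(|\langle\zeta_j,x\rangle|-\mathbb E|\langle\zeta_j,x\rangle|\big)\Big|\le4\,\mathbb E\sup_{x\in\mathcal K}\Big|\sum_j\varepsilon_j\langle\zeta_j,x\rangle\Big|.$$

### D.2 Compressing the Relaxation

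**Lemma 4.** *We have $ZRZ^\top\preceq12dI$. For $n\le d$, a polynomial-time procedure finds, with probability at least $0.99$, a matrix $\Lambda\in[-1,1]^{N\times n}$ with*
$$(Z\Lambda)(Z\Lambda)^\top+5dI\succeq\frac n{12}ZRZ^\top.$$

*Proof.* Let $h\sim\mathcal N(0,R)$ and $y_i=\sin h_i$. Then $\mathbb Ey_iy_l=e^{-1}\sinh R_{il}$, so the Schur product theorem gives $\mathbb Eyy^\top\succeq R/3$. Thus $\Sigma=\mathbb E(Zy)(Zy)^\top\succeq ZRZ^\top/3$. Since $\operatorname{tr}\Sigma\le4d$, the first claim follows.

Draw $1600d^2$ copies of $z=Zy$, with empirical second moment $\hat\Sigma$. We have $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le0.01$. So $\hat\Sigma\succeq\Sigma-I$ with probability at least $0.99$.

We select samples by the lower barrier method. Put $\varphi(B)=\operatorname{tr}(\hat\Sigma B^{-1})$ and start from $B=4dI$, where $\varphi(B)\le1$.

Suppose $B\succ0$ and $\varphi(B)\le1$. Then $\hat\Sigma\preceq B$, so $B'=B-\hat\Sigma/4\succeq3B/4$. Let $t_i$ be the eigenvalues of $\hat\Sigma B'^{-1}$ and $\psi=\sum t_i^2$. We have
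$$\varphi(B')\le\frac43,\qquad\varphi(B)=\sum_i\frac{t_i}{1+t_i/4}\ge\varphi(B')-\frac\psi4.$$
By Sherman–Morrison,
$$\varphi(B'+zz^\top)=\varphi(B')-\frac{z^\top B'^{-1}\hat\Sigma B'^{-1}z}{1+z^\top B'^{-1}z}.$$
Over the samples, the numerator has mean $\psi$ and the denominator has mean at most $7/3$. Some sample makes the ratio at least $\psi/4$. Replacing $B$ by $B'+zz^\top$ then preserves both $B\succ0$ and $\varphi(B)\le1$.

After $n$ steps, $4dI+\sum zz^\top\succ n\hat\Sigma/4$. Take the corresponding vectors $y$ as the columns of $\Lambda$. ∎

### D.3 The Random Blocks

A *random block with shift* $\Lambda\in[-1,1]^{N\times n}$ is the sign matrix $D^\circ$ obtained by rounding the columns $(\Lambda_j+\sin[g_j])/2$. Here the $g_j$ are independent standard Gaussians in $\mathbb R^d$. Write
$$ZD^\circ=\tfrac12Z\Lambda+G.$$
By (F1) and the rounding bound, the columns of $G$ are independent and subgaussian.

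For unit $x$, Gaussian integration by parts gives
$$\mathbb E\langle x,Z\sin[g]\rangle\langle x,g\rangle=\sum_i\pi_ie^{-|v_i|^2/2}\langle v_i,x\rangle^2\ge e^{-1/2}.$$
Consequently
$$\mathbb E\langle x,G_j\rangle^2\ge\tfrac14\,\mathbb E\langle x,Z\sin[g]\rangle^2\ge\tfrac1{12}. \tag{8}$$

We write $P_E$ for the projection onto a subspace $E\subseteq\mathbb R^d$.

**Lemma 5.** *There is an absolute $\alpha\in(0,1/4]$ with the following property. Let $\dim E=q$ and $n\le\alpha q$. For any shift, with probability at least $1-Ce^{-cq}$,*
$$\|G\|\le C\sqrt d,\qquad|P_EZD^\circ a|\ge\frac{\sqrt q}{24}|a|\quad\text{for all }a\in\mathbb R^n.$$

*Proof.* We may assume $q$ is large. Let $E'=E\cap(\operatorname{range}Z\Lambda)^\perp$. Its dimension is at least $q/2$, and $|P_EZD^\circ a|\ge|P_{E'}Ga|$. By (F3), $\|G\|\le C\sqrt d$ and $\|P_{E'}G\|\le C\sqrt q$ with the required probability.

Fix a unit $a$, and put $h=\frac12P_{E'}\sum_ja_jZ\sin[g_j]$. This is a $\frac12$-Lipschitz function of $(g_j)$. Its summands are independent and centered, so (8) gives $\mathbb E|h|^2\ge q/24$. By (F1), $|h|\ge\sqrt q/6$ except with probability $e^{-cq}$.

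Given the $g_j$, the rounding error in the direction $h/|h|$ is at least $-\sqrt q/12$, except with probability $e^{-cq}$. Hence $|P_{E'}Ga|\ge\sqrt q/12$ with probability at least $1-2e^{-cq}$.

Take a union bound over a $1/(24C)$-net of the unit sphere. Its size is at most $(1+48C)^n\le e^{cq/2}$ if $\alpha$ is small. The bound on $\|P_{E'}G\|$ extends the estimate to every $a$. ∎

**Lemma 6.** *There is an absolute $\gamma\in(0,1)$ with the following property. Let $\Lambda=0$ and $n\ge\alpha d/4$. With probability at least $0.9$, every $x\in\ker G^\top$ satisfies*
$$\sum_{i\notin A}\pi_i\langle v_i,x\rangle^2\ge\gamma^2|x|^2\quad\text{whenever }\sum_{i\in A}\pi_i\le\gamma^4d. \tag{9}$$

*Proof.* Let $\mathcal K$ be the set of unit vectors violating (9). The vector $\zeta=n^{-1/2}\sum_j\varepsilon_jG_j$ is subgaussian. For $x\in\mathcal K$ with violating set $A$, split
$$\langle\zeta,x\rangle=\sum_i\pi_i\langle v_i,\zeta\rangle\langle v_i,x\rangle$$
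over $A$ and its complement. Cauchy–Schwarz gives
$$|\langle\zeta,x\rangle|\le\Big(\gamma^4d\sum_i\pi_i\langle v_i,\zeta\rangle^4\Big)^{1/4}+\gamma|\zeta|.$$
The right side does not depend on $x$. By (6), its mean is at most $C\gamma\sqrt d$. So the left side of (F4), with $\zeta_j=G_j$, is at most $C\gamma\sqrt{nd}$.

By (8) and the bounded fourth moment, $\mathbb E|\langle G_j,x\rangle|\ge c$ for all unit $x$. If $\ker G^\top$ meets $\mathcal K$, the supremum on the left of (F4) is therefore at least $cn$. By Markov's inequality this has probability at most $C\gamma\sqrt{d/n}$, which is below $0.1$ for small $\gamma$. ∎

### D.4 The Last Block

Lemma 5 uses only a fraction of the available dimensions. The next lemma uses all of them, provided the subspace is small and satisfies (9).

**Lemma 7.** *There is an absolute $\epsilon\in(0,1/2)$ with the following property. Suppose (9) holds on a subspace $E$ of dimension $k\in[\epsilon d/2,\epsilon d]$. One can sample $D^\circ\in\{\pm1\}^{N\times k}$ such that, with probability at least $1-Ce^{-cd}$,*
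$$\|ZD^\circ\|\le C\sqrt d,\qquad|P_EZD^\circ a|\ge c\sqrt d\,|a|\quad\text{for all }a\in\mathbb R^k.$$

*Proof.* Let $\chi$ be clipping to $[-1,1]$. On $E$ define the convex function
$$H(x)=\sum_i\pi_i\int_0^{\langle v_i,x\rangle}\chi(t)\,dt,\qquad\nabla H(x)=P_EZ\chi[x].$$
Let $\mathcal B\subset E$ be the ball of radius $\gamma^2\sqrt{d/2}$. For $x,x'\in\mathcal B$, the coordinates clipped in either vector have total $\pi$-weight at most $|x|^2+|x'|^2\le\gamma^4d$. Monotonicity of $\chi$ and (9) give
$$\langle\nabla H(x)-\nabla H(x'),x-x'\rangle\ge\gamma^2|x-x'|^2. \tag{10}$$

Put $\varrho=\gamma^4\sqrt d/2$. For $p\in E$ with $|p|\le\varrho$, let $x(p)$ minimize $H(x)-\langle p,x\rangle$ on $\mathcal B$. Optimality gives $\langle\nabla H(x(p))-p,x(p)\rangle\le0$. By (10) with $x'=0$, we get $|x(p)|\le\varrho/\gamma^2$.

The minimizer is therefore interior, and $\nabla H(x(p))=p$. By (10) it is unique and $\gamma^{-2}$-Lipschitz in $p$. It is odd in $p$ because $H$ is even.

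Choose a Haar-random oriented orthonormal basis $o_1,\dots,o_k$ of $E$. Let $\bar D$ have columns $\chi[x(\varrho o_j)]$, and round it to $D^\circ=\bar D+\Xi$. Then
$$P_EZ\bar D=\varrho\,[o_1,\dots,o_k].$$
By (F3), $\|P_EZ\Xi\|\le C_0\sqrt k$ and $\|Z\Xi\|\le C_0\sqrt d$, with $C_0$ independent of $\epsilon$. Fix $\epsilon$ so that $C_0\sqrt\epsilon\le\gamma^4/4$. Then $|P_EZD^\circ a|\ge\varrho|a|/2$.

It remains to bound $\|Z\bar D\|$. For unit $z$ and $a$, the quantity $z^\top Z\bar Da$ has mean zero by oddness. As a function of the basis it is Lipschitz with constant $\varrho/\gamma^2\le\sqrt d$. Facts (F2) and (F3) give
$$\|Z\bar D\|\le C\sqrt{d/k}\,\sqrt d\le C\sqrt{2d/\epsilon}.\qquad∎$$

### D.5 Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* First let $d\ge d_0$, a large absolute constant.

Set $E_0=\mathbb R^d$. While $\dim E_b>\epsilon d$, draw a fresh random block $D^{(b)}$ with $\lfloor\alpha\dim E_b\rfloor$ columns, and set
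$$E_{b+1}=E_b\cap(\operatorname{range}ZD^{(b)})^\perp.$$
Use the shift $\Lambda$ of Lemma 4 for $b=0$, and shift zero afterwards.

On the events of Lemma 5, each block lowers the dimension by its number of columns. The process then stops after $L$ blocks, where $2\le L\le C$ and $\dim E_L\in[\epsilon d/2,\epsilon d]$. Block $1$ has at least $\alpha d/4$ columns, so Lemma 6 gives (9) on $E_L$. Let $D^{(L)}$ be the block of Lemma 7 for $E_L$. All these events hold together with probability at least $1/2$.

The matrix $D=[D^{(0)},\dots,D^{(L)}]$ has exactly $d$ columns. With respect to
$$\mathbb R^d=(E_0\ominus E_1)\oplus\cdots\oplus(E_{L-1}\ominus E_L)\oplus E_L,$$
the matrix $M=ZD$ is block upper triangular. Its diagonal blocks are square, with least singular value at least $c\sqrt d$. Its off-diagonal blocks come from $ZD^{(b)}$ with $b\ge1$, so they have norm at most $C\sqrt d$. Back substitution through a bounded number of blocks gives
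$$|M^\top x|\ge c\sqrt d\,|x|.$$
Block $0$ also gives
$$|M^\top x|\ge\tfrac12|(Z\Lambda)^\top x|-C\sqrt d\,|x|.$$
Combining the two bounds,
$$|(Z\Lambda)^\top x|^2+5d|x|^2\le C|M^\top x|^2.$$
Lemma 4 with $n=\lfloor\alpha d\rfloor$ now proves (7).

For $d<d_0$, choose the columns one at a time. Take a unit $x$ orthogonal to the previous columns of $M$, and append $y=\operatorname{sgn}(Z^\top x)$. By (6),
$$\langle Zy,x\rangle=\sum_i\pi_i|\langle v_i,x\rangle|\ge1.$$
Thus $|\det M|\ge1$. Since $\|M\|\le2d$, the least singular value of $M$ is at least $(2d)^{1-d}$. Together with $ZRZ^\top\preceq12dI$, this gives (7) after decreasing $c$.

The construction uses sampling, linear algebra, and the smooth strongly convex minimizations in Lemma 7. Inverse-polynomial accuracy in those minimizations affects only the constants. Inequality (7) can be checked, and the construction repeated if it fails. ∎

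*Proof of Corollary 1.* For $m=d$, condition (1) determines $W$ from $D$. The covariance of $\hat\tau$ then has the eigenvalues of $4\sigma(U^\top DD^\top U)^{-1}$.

(a) Apply Theorem 3 with $R=I$, and keep any $m$ columns of $D$ and the corresponding columns of $W$.

(b) Minimize $\operatorname{tr}(U^\top RU)^{-1}$ over correlation matrices, to within a factor two. This is a semidefinite program. Apply Theorem 3 to the solution $R$. For any competing design $D_*$, the matrix $D_*D_*^\top/d$ is feasible for the program. Hence
$$\operatorname{tr}(U^\top DD^\top U)^{-1}\le\frac1{cd}\operatorname{tr}(U^\top RU)^{-1}\le\frac2c\operatorname{tr}(U^\top D_*D_*^\top U)^{-1}.$$
For the largest eigenvalue, maximize $\lambda_{\min}(U^\top RU)$ instead. ∎

## E Generative Models

*Proof of Corollary 2.* The column-centered $Y$ lies within $\|\mathcal E\|$ of a matrix of rank at most $r$. Its $(r+1)$st singular value is therefore at most $\|\mathcal E\|$. Since $P$ annihilates $\mathbb 1$ and the top $r$ left singular vectors, $\|PY\|\le\|\mathcal E\|$. It follows that $\|P\mu\Theta\|\le2\|\mathcal E\|$.

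By (1),
$$\hat\tau_j-\tau_j=2W_j^\top(P\mu\theta_{T+1}+e_{\cdot,T+1}).$$
Its conditional second moment is at most
$$\frac{4\kappa}{T}\|P\mu\Theta\|^2|W_j|^2+4\sigma|W_j|^2,$$
which gives the stated bound. ∎
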